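\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\{0,1\}^*}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The exceptional orders and the range of\\
the Tsallis entropy of a universal probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Tsallis entropy $S_q(m)$ of a universal probability $m$ need not be algorithmically random. Tadaki showed that, at a fixed computable order $q>1$, it can have any computable degree of randomness. We show that, for every universal probability $m$, it is Martin-L\"of random at all computable orders $q>1$ with at most eight exceptions, and that eight exceptions can occur. More precisely, a finite set of computable orders greater than one can be made exceptional simultaneously if and only if the nodes of an associated Gaussian quadrature formula have sum less than one. We also determine, for each computable $q>1$, exactly which real numbers are of the form $S_q(m)$. Finally, we show that the R\'enyi entropy of a universal probability has only finitely many exceptional computable orders $q>1$, but that their number has no uniform bound.
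\end{abstract}

\section{Introduction}

A \textit{universal probability} is a lower-computable semi-measure on the finite binary strings which is largest up to a constant factor. All universal probabilities give the same program-size complexity up to an additive constant. In contrast, the randomness of a real number formed from all the values of a universal probability $m$ may depend on the choice of $m$. Two such numbers are the \textit{power sum} and the \textit{Tsallis entropy} \cite{Ts88,T08} of order $q>1$,
\[
  Z_q(m)=\sum_s m(s)^q,\qquad
  S_q(m)=\frac{Z_1(m)-Z_q(m)}{q-1}.
\]

Their randomness was studied by Tadaki \cite{T08}. For computable $q>1$, he proved that $S_q(m)$ is left-computable and random provided that $m(s)\le q^{1/(1-q)}$ for all $s$ \cite[Theorem 12]{T08}. He also proved that every right-computable number in $(0,q^{q/(1-q)}]$ equals $S_q(m)$ for some $m$, so that $S_q(m)$ can have any computable degree of randomness \cite[Theorem 13 and Corollary 14]{T08}. The possible values of the power sum were then characterized in \cite{T08b}, and Teixeira, Souto, Matos, and Antunes \cite{TSMA} studied the convergence of entropies of time-bounded universal distributions. To our knowledge, the results of \cite{T08} on the randomness of $S_q(m)$ have not been improved. They leave open what the range of $S_q$ is, and at how many orders a single $m$ can fail to have a random entropy.

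In this paper we answer both questions. Call $q$ an \textit{exceptional order} of $m$ if $q>1$ is computable and $S_q(m)$ is not random. We prove the following.
(i) Every universal probability has at most eight exceptional orders.
(ii) Any eight computable numbers in $(1,1.1]$ are the exceptional orders of some universal probability, and computable degrees of randomness less than $1$ can be prescribed independently at these orders.
(iii) A nonempty finite set $Q$ of computable numbers greater than $1$ consists of exceptional orders of a single universal probability if and only if the Gaussian nodes of $Q$, defined in Section~\ref{nodes}, have sum less than $1$.
(iv) For computable $q>1$, the range of $S_q$ consists of the differences of left-computable numbers which lie in $(0,(1-q^{q/(1-q)})/(q-1))$, together with the left-computable random numbers in $(0,1/(q-1))$.
(v) The R\'enyi entropy of a universal probability is random at all but finitely many computable orders $q>1$, and the number of exceptions can be arbitrarily large. The study of this entropy was proposed at the end of \cite{T08}.

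Our main tool from algorithmic randomness is the limit theorem of Barmpalias and Lewis-Pye \cite{BL17}, in the form of the derivation introduced by Miller \cite{M17}. We use it to associate with $m$ a quadrature formula on $[0,1]$ whose nodes are the values of $m$. A computable order $q>1$ is exceptional precisely when this formula integrates $x^{q-1}$ exactly. The number eight arises because the nodes have sum at most $1$.

\section{Preliminaries}

The set $\X$ of finite binary strings is identified with $\N$, and $\sum_s$ denotes summation over this set. For $\alpha\in\R$, we write $\alpha{\upharpoonright}n$ for the first $n$ binary digits of the fractional part of $\alpha$. The vector whose entries are all $1$ is denoted by $\one$. A vector is called positive, rational, and so on, if each of its entries is.

A real number is \textit{left-computable} if it is the limit of a computable nondecreasing sequence of rationals, and \textit{right-computable} if its negative is left-computable. It is \textit{weakly computable} if it is a difference of two left-computable numbers. Equivalently \cite{AWZ00}, it is the limit of a computable sequence $(a_k)$ of rationals with $\sum_k\abs{a_{k+1}-a_k}<\infty$. We call such a sequence an \textit{approximation}.

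\subsection{Algorithmic information theory}

We refer to \cite{C75,DH10} for background. The program-size complexity of $s$ with respect to a fixed optimal prefix-free machine is denoted by $K(s)$.

\begin{definition}[universal probability]
A \textit{lower-computable semi-measure} is a function $r\colon\X\to[0,1]$ such that $\sum_s r(s)\le1$ and $r(s)$ is left-computable uniformly in $s$. Such a function $m$ is a \textit{universal probability} if every lower-computable semi-measure is bounded by a constant multiple of $m$.
\end{definition}

The function $2^{-K(s)}$ is a universal probability \cite{C75}. The values of any universal probability lie in $(0,1)$ and tend to $0$.

\begin{definition}[degree of randomness \cite{T02}]
Let $D\in[0,1]$. A real number $\alpha$ is \textit{weakly Chaitin $D$-random} if $K(\alpha{\upharpoonright}n)\ge Dn-O(1)$, and \textit{$D$-compressible} if $K(\alpha{\upharpoonright}n)\le Dn+o(n)$. If both hold, we say that $\alpha$ has \textit{degree of randomness $D$}. We say that $\alpha$ is \textit{random} if it is weakly Chaitin $1$-random.
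\end{definition}

Randomness in this sense coincides with Martin-L\"of randomness. For $q\ge1$, put
\[
  \theta(q)=\sum_s 2^{-qK(s)},\qquad \theta=\theta(1).
\]
If $q$ is computable, then $\theta(q)$ is left-computable and has degree of randomness $1/q$; see \cite{T02} and \cite[Theorem 5]{T08}. In particular, $\theta$ is random.

\subsection{The derivation on the weakly computable numbers}

Fix a computable sequence of rationals $0=\omega_0<\omega_1<\dotsb$ which converges to $\theta$.

\begin{theorem}[Barmpalias and Lewis-Pye \cite{BL17}, Miller \cite{M17}]\label{blm}
Let $(a_k)$ be an approximation of $\alpha$. Then the finite limit
\begin{equation}\label{der}
  \partial\alpha=\lim_{k\to\infty}\frac{\alpha-a_k}{\theta-\omega_k}
\end{equation}
exists and does not depend on $(a_k)$. Moreover:
\begin{enumerate}
\item[(i)] $\partial\alpha>0$ if and only if $\alpha$ is left-computable and random;
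\item[(ii)] $\partial\alpha<0$ if and only if $\alpha$ is right-computable and random;
\item[(iii)] $\partial\alpha=0$ if and only if $\alpha$ is not random.
\end{enumerate}
\end{theorem}

Thus $\partial\theta=1$, $\partial\theta(q)=0$ for computable $q>1$, and $\partial\alpha\ge0$ for left-computable $\alpha$. Since $\partial0=0$, we have $2^{-k}=o(\theta-\omega_k)$. Hence, by rounding to precision $2^{-k}$, we may allow computable sequences of real numbers as approximations in \eqref{der}.

The next lemma is a form of Miller's chain rule \cite{M17} for several variables. We apply $\partial$ to vectors entrywise.

\begin{lemma}\label{chain}
Let $O\subset\R^d$ be open, and let $G\colon O\to\R^e$ be a continuously differentiable map whose values at rational points are uniformly computable. Let $x\in O$.
\begin{enumerate}
\item[(i)] If $x$ is weakly computable, then so is $G(x)$, and $\partial(G(x))=G'(x)\,\partial x$.
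\item[(ii)] If $e=d$, $G'(x)$ is invertible, and $G(x)$ is weakly computable, then $x$ is weakly computable.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $B\subset O$ be a closed rational box with $x$ in its interior.

(i) Take an approximation $(u_k)$ of $x$ inside $B$. Since $G$ is Lipschitz on $B$, the sequence $(G(u_k))$ is an approximation of $G(x)$. Now divide
\[
  G(x)-G(u_k)=G'(x)(x-u_k)+o(\abs{x-u_k})
\]
by $\theta-\omega_k$, and let $k\to\infty$.

(ii) By the inverse function theorem, we may assume that $G(B)$ is a neighborhood of $G(x)$, and that $\abs{G(u)-G(u')}\ge c\abs{u-u'}$ on $B$ for some $c>0$. Take an approximation $(v_k)$ of $G(x)$ inside $G(B)$. By searching, we can compute rational points $u_k\in B$ with $\abs{G(u_k)-v_k}<2^{-k}$. Then $u_k\to x$ and $c\abs{u_{k+1}-u_k}\le\abs{v_{k+1}-v_k}+2^{1-k}$. Hence $(u_k)$ is an approximation of $x$.
\end{IEEEproof}

\section{The derivative of the power sum}

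In this section we compute $\partial Z_q(m)$. Theorem~\ref{power} below shows that $\partial$ can be applied term by term when $q>1$, but not when $q=1$.

\begin{theorem}\label{power}
Let $m$ be a universal probability.
\begin{enumerate}
\item[(i)] $\sum_s\partial m(s)<\partial Z_1(m)$.
\item[(ii)] If $q>1$ is computable, then
\[
  \partial Z_q(m)=q\sum_s m(s)^{q-1}\,\partial m(s).
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(i) For any lower-computable semi-measure $r$, each tail $\sum_{s\ge N}r(s)$ is left-computable, and so has a nonnegative derivative. Therefore
\begin{equation}\label{weak}
  \sum_s\partial r(s)\le\partial Z_1(r).
\end{equation}
By universality, there is a rational $c>0$ such that
\[
  r(s)=m(s)-c(\omega_{s+1}-\omega_s)
\]
is nonnegative for all $s$. This $r$ is a lower-computable semi-measure with $\partial r(s)=\partial m(s)$ and $Z_1(r)=Z_1(m)-c\theta$. Thus \eqref{weak} gives $\sum_s\partial m(s)\le\partial Z_1(m)-c$.

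(ii) Choose uniformly computable rationals $m_k(s)\ge0$ which are nondecreasing in $k$, converge to $m(s)$, and vanish for $s\ge k$. Put $T_N=\sum_{s\ge N}m(s)^q$ and $\delta_N=\max_{s\ge N}m(s)$. By the mean value theorem,
\[
\begin{split}
  0&\le T_N-\sum_{s\ge N}m_k(s)^q\\
   &\le q\delta_N^{q-1}\Bigl(Z_1(m)-\sum_s m_k(s)\Bigr).
\end{split}
\]
Dividing by $\theta-\omega_k$ and letting $k\to\infty$, we obtain $0\le\partial T_N\le q\delta_N^{q-1}\partial Z_1(m)$. Hence $\partial T_N\to0$. On the other hand, Lemma~\ref{chain} gives
\[
  \partial Z_q(m)=q\sum_{s<N}m(s)^{q-1}\partial m(s)+\partial T_N,
\]
and the result follows.
\end{IEEEproof}

\medskip

Define the \textit{weights} of $m$ by $w(s)=\partial m(s)/\partial Z_1(m)$. By Theorem~\ref{power}, $w(s)\ge0$ and $\sum_s w(s)<1$, and for every computable $q>1$,
\begin{equation}\label{dS}
  \partial S_q(m)=\frac{\partial Z_1(m)}{q-1}
  \Bigl(1-q\sum_s w(s)m(s)^{q-1}\Bigr).
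\end{equation}
Let $E(m)$ be the set of exceptional orders of $m$. Theorem~\ref{blm} now gives the following criterion.

\begin{corollary}\label{crit}
Let $m$ be a universal probability, and let $q>1$ be computable. Then $q\in E(m)$ if and only if
\[
  \sum_s w(s)m(s)^{q-1}=\int_0^1x^{q-1}\,dx.
\]
\end{corollary}

All our examples will have the following form. For $x_1,\dots,x_d>0$ and a rational $\varepsilon\in(0,1)$, let $m[x_1,\dots,x_d;\varepsilon]$ be the function whose successive values are
\[
  x_1,\ \dots,\ x_d,\ \varepsilon2^{-K(0)},\ \varepsilon2^{-K(1)},\ \dots.
\]
Since $K(s-d)\le K(s)+O(1)$ for $s\ge d$, this is a universal probability whenever the $x_i$ are left-computable and $\sum_i x_i+\varepsilon\le1$. For computable $q>1$, put
\[
  F_q(x)=x-x^q,\qquad
  t_q(\varepsilon)=\varepsilon\theta-\varepsilon^q\theta(q).
\]
Then $0<t_q(\varepsilon)<\varepsilon$, $\partial t_q(\varepsilon)=\varepsilon$, and
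\begin{equation}\label{model}
  (q-1)S_q(m[x_1,\dots,x_d;\varepsilon])
  =\sum_i F_q(x_i)+t_q(\varepsilon).
\end{equation}

\section{The Gaussian nodes of a set of orders}\label{nodes}

In view of Corollary~\ref{crit}, we ask how small the nodes of a quadrature formula can be if it is exact for several given powers of $x$. No computability is involved in this section.

Let $Q\subset(1,\infty)$ be a set with $d$ elements, where $1\le d<\infty$. Put $Q^+=Q$ if $d$ is even, and $Q^+=Q\cup\{1\}$ if $d$ is odd. Write $\#Q^+=2n$, and let $V$ be the linear span of the functions $x^{q-1}$, $q\in Q^+$.

We use two classical facts. The first is Descartes' rule: a nontrivial linear combination of $N$ distinct real powers of $x$ has at most $N-1$ positive zeros, counted with multiplicity. The second concerns $2n$ continuous functions on $[0,1]$ which form a \textit{Chebyshev system}, that is, no nontrivial linear combination of them has $2n$ distinct zeros. For any integrable weight function which is positive on $(0,1)$, there is a unique quadrature formula with $n$ nodes in $(0,1)$ and positive weights which is exact for these functions \cite[Chapter II]{KS66}; see also \cite[Section 2]{H17}.

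Let $p=\min Q^+$. The functions $x^{q-p}$, $q\in Q^+$, form a Chebyshev system on $[0,1]$ by Descartes' rule, since a combination which vanishes at $0$ has no constant term. Using the weight function $x^{p-1}$, we see that there are unique numbers $1>\xi_1>\dots>\xi_n>0$ and $\lambda_1,\dots,\lambda_n>0$ such that
\begin{equation}\label{gauss}
  \sum_{k=1}^n\lambda_kf(\xi_k)=\int_0^1f(x)\,dx\qquad(f\in V).
\end{equation}

\begin{definition}[Gaussian nodes]
We call $\xi_1,\dots,\xi_n$ the \textit{Gaussian nodes} of $Q$, and put $\sigma(Q)=\xi_1+\dots+\xi_n$.
\end{definition}

For example, the only Gaussian node of $\{q\}$ is $q^{1/(1-q)}$, the constant in \cite[Theorem 12]{T08}.

Put $a_k=-\ln\xi_k$, so that $0<a_1<\dots<a_n$. Then \eqref{gauss} says that
\begin{equation}\label{gaussexp}
  \sum_{k=1}^n\frac{\lambda_k}{\xi_k}\,\phi(a_k)=\int_0^\infty\phi(a)\,da
\end{equation}
for every linear combination $\phi$ of the functions $e^{-qa}$, $q\in Q^+$. The next lemma supplies such combinations with prescribed signs.

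\begin{lemma}\label{test}
Let $N\ge2$ and $q_1<\dots<q_N$. Let $P(a)=\prod_{j<N}(a-z_j)$, where $z_1,\dots,z_{N-1}$ are real and not necessarily distinct. Then there is a continuous function $h\colon\R\to(0,\infty)$ such that $Ph$ is a linear combination of the functions $e^{-q_ia}$, $e^{q_1a}h(a)$ is strictly decreasing, and $e^{q_Na}h(a)$ is strictly increasing.
\end{lemma}

\begin{IEEEproof}
The Harish-Chandra--Itzykson--Zuber formula \cite{HC57,IZ80} states that, for $t,z\in\R^N$,
\[
  \det(e^{t_iz_j})=c_N\Delta(t)\Delta(z)
  \int e^{\sum_{i,j}t_iz_j\abs{u_{ij}}^2}du.
\]
Here $c_N>0$, $\Delta(z)=\prod_{i<j}(z_j-z_i)$, and $du$ is the Haar probability measure on the $N\times N$ unitary matrices. Let $h(a)$ be the integral on the right for $t_i=-q_i$ and $z_N=a$.

If $z_1,\dots,z_{N-1}$ are distinct, expansion of the determinant along its last column shows that $Ph$ lies in the span of the $e^{-q_ia}$. The same holds in general by continuity, since a finite-dimensional space of functions is closed under pointwise limits. The coefficient of $-a$ in the exponent is $\sum_iq_i\abs{u_{iN}}^2$, which lies in $(q_1,q_N)$ for almost every $u$. This gives both monotonicity properties.
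\end{IEEEproof}

\medskip

We first show that the Gaussian nodes are the smallest possible. The argument follows the classical proof of the Chebyshev--Markov--Stieltjes separation theorem \cite[Section 3.41]{Sz75}.

\begin{lemma}\label{lower}
Let $x_s\in(0,1)$ and $w_s\ge0$ for $s\in\N$, with $x_s\to0$ and $\sum_sw_s\le1$. Suppose that $\sum_sw_sx_s^{q-1}=1/q$ for all $q\in Q$. Then, for each $k\le n$, at least $k$ indices $s$ satisfy $x_s\ge\xi_k$.
\end{lemma}

\begin{IEEEproof}
Suppose that this fails for $k$. Put $b_s=-\ln x_s$, and choose $z_1,\dots,z_{k-1}$ so as to include every $b_s$ with $b_s\le a_k$. Since $b_s\to\infty$, there is $c>a_k$ such that no $b_s$ lies in $(a_k,c]$. Apply Lemma~\ref{test} to the elements of $Q^+$ and to
\[
  P(a)=(a-c)\prod_{i<k}(a-z_i)^2\prod_{i>k}(a-a_i)^2,
\]
which has degree $2n-1$. The function $f(x)=x^{-1}(Ph)(-\ln x)$ belongs to $V$.

We have $f(\xi_i)\le0$ for all $i$. The inequality is strict for some $i$, since one of $a_1,\dots,a_k$ differs from all of $z_1,\dots,z_{k-1}$. Hence $\int_0^1f<0$ by \eqref{gauss}. On the other hand, $f(x_s)\ge0$ for all $s$, and $f(0)\ge0$ by continuity. The identity
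\[
  \int_0^1f(x)\,dx=\sum_sw_sf(x_s)+\Bigl(1-\sum_sw_s\Bigr)f(0)
\]
holds for the constants and for $x^{q-1}$ with $q\in Q$, and therefore throughout $V$. Thus $\int_0^1f\ge0$, a contradiction.
\end{IEEEproof}

\medskip

For the converse direction, we perturb \eqref{gauss} to a formula with $d$ nodes. For a positive vector $x\in\R^d$, define the square matrix
\[
  J(x)=\bigl(1-qx_i^{q-1}\bigr)_{q\in Q,\ 1\le i\le d}.
\]

\begin{lemma}\label{spread}
For every $\eta>0$ there is $x\in(0,1)^d$ such that $\sum_ix_i<\sigma(Q)+\eta$, $J(x)$ is invertible, and $-J(x)^{-1}\one$ is positive.
\end{lemma}

\begin{IEEEproof}
By Descartes' rule, the linear map
\begin{equation}\label{hermite}
  V\ni f\mapsto\bigl(f(\xi_k),f'(\xi_k)\bigr)_{k\le n}\in\R^{2n}
\end{equation}
is injective, and hence bijective.

We claim that $\sum_k\lambda_k<1$ if $d$ is even. Take $f\in V$ with $f(\xi_k)=1$ and $f'(\xi_k)=0$ for all $k$. Since $1\notin Q^+$, the function $1-f$ is a combination of $2n+1$ distinct powers, and its value at $0$ is $1$. By Descartes' rule, its only positive zeros are the $\xi_k$, and they are exactly double. Hence $1-f\ge0$, and $\sum_k\lambda_k=\int_0^1f<1$, as claimed.

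Now consider, for either parity of $d$, the map
\[
  (w_k,x_k)_{k\le n}\mapsto
  \Bigl(\sum_{k\le n}w_kx_k^{q-1}\Bigr)_{q\in Q^+}.
\]
Its Jacobian matrix at $(\lambda_k,\xi_k)_{k\le n}$ is invertible, because \eqref{hermite} is bijective and each $\lambda_k$ is positive. Fix distinct $x_{n+1},\dots,x_d\in(0,\xi_n/2)$ with sum less than $\eta/2$, and put $w_{n+1}=\dots=w_d=\delta$. By the inverse function theorem, for small $\delta>0$ there are $(w_k,x_k)_{k\le n}$, tending to $(\lambda_k,\xi_k)_{k\le n}$ as $\delta\to0$, such that
\[
  \sum_{i=1}^dw_ix_i^{q-1}=\frac1q\qquad(q\in Q),
\]
and such that $\sum_{i=1}^dw_i=1-\delta$ if $d$ is odd. Take $\delta$ small. Then the $x_i$ are distinct points of $(0,1)$ with sum less than $\sigma(Q)+\eta$, and the $w_i$ are positive. Moreover $\sum_iw_i<1$; for even $d$ this follows from the claim.

The matrix $A=(qx_i^{q-1})_{q,i}$ is invertible by Descartes' rule, and $Aw=\one$. Hence
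\[
  J(x)=\one\one^{\mathsf T}-A=A(w\one^{\mathsf T}-I),
\]
which is invertible since $\one^{\mathsf T}w\ne1$. Finally, $J(x)w=(\sum_iw_i-1)\one$, so that $-J(x)^{-1}\one=w/(1-\sum_iw_i)$ is positive.
\end{IEEEproof}

\medskip

It remains to estimate $\sigma(Q)$. Let $\ell_{n,1}<\dots<\ell_{n,n}$ be the zeros of the Laguerre polynomial $L_n$. Bounds of a similar kind for the zeros of M\"untz--Legendre polynomials appear in \cite{BEZ94}.

\begin{lemma}\label{laguerre}
Let $p=\min Q^+$ and $p'=\max Q^+$. Then
\[
  e^{-\ell_{n,k}/p}<\xi_k<e^{-\ell_{n,k}/p'}\qquad(1\le k\le n).
\]
\end{lemma}

\begin{IEEEproof}
We use the Gauss--Laguerre formula \cite{Sz75}: for $c>0$ and polynomials $P$ of degree at most $2n-1$, the integral $\int_0^\infty P(a)e^{-ca}da$ is a linear combination of the values $P(\ell_{n,i}/c)$ with positive coefficients.

Put $\beta_i=\ell_{n,i}/p$, and suppose that $a_k\ge\beta_k$. Let
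\[
  P(a)=(a-\beta_k)\prod_{i<k}(a-a_i)^2\prod_{i>k}(a-\beta_i)^2.
\]
Then $P(a_i)\ge0$ and $P(\beta_i)\le0$ for all $i$. Take $h$ from Lemma~\ref{test}, and put $g(a)=e^{pa}h(a)$. Since $g$ is strictly decreasing, $P(a)g(a)<P(a)g(\beta_k)$ whenever $P(a)\ne0$. By \eqref{gaussexp} and the Gauss--Laguerre formula,
\[
  0\le\int_0^\infty Ph\,da
  <g(\beta_k)\int_0^\infty P(a)e^{-pa}da\le0.
\]
This contradiction proves the lower bound on $\xi_k$.

Next put $\beta_i=\ell_{n,i}/p'$, suppose that $a_k\le\beta_k$, and let
\[
  P(a)=(a-\beta_k)\prod_{i<k}(a-\beta_i)^2\prod_{i>k}(a-a_i)^2.
\]
Now $P(a_i)\le0$ and $P(\beta_i)\ge0$ for all $i$. For the corresponding $h$, the function $g(a)=e^{p'a}h(a)$ is strictly increasing. Thus
\[
  0\ge\int_0^\infty Ph\,da
  >g(\beta_k)\int_0^\infty P(a)e^{-p'a}da\ge0,
\]
which is again a contradiction.
\end{IEEEproof}

\section{The exceptional orders of a universal probability}

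We first prove a general theorem, from which the bound of eight follows. It shows in particular that a nonempty finite set $Q$ of computable orders greater than $1$ is contained in some $E(m)$ if and only if $\sigma(Q)<1$.

\begin{theorem}\label{sets}
Let $Q$ be a nonempty finite set of computable real numbers greater than $1$.
\begin{enumerate}
\item[(i)] If $m$ is a universal probability with $Q\subset E(m)$, then $\sigma(Q)<Z_1(m)$.
\item[(ii)] If $\sigma(Q)<b\le1$, then there is a nonempty open set $W\subset\R^Q$ with the following property. For every $y\in W$ whose entries are all weakly computable and not random, there is a universal probability $m$ such that $Z_1(m)<b$ and $S_q(m)=y_q$ for all $q\in Q$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(i) By Corollary~\ref{crit} and Lemma~\ref{lower}, the $k$th term of the nonincreasing rearrangement of $m$ is at least $\xi_k$ for each $k\le n$. The remaining terms are positive, so $Z_1(m)>\sigma(Q)$.

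(ii) Let $d=\#Q$. For a rational $\varepsilon>0$, let $O$ be the open set of all positive $x\in\R^d$ such that $\sum_ix_i+\varepsilon<b$, $J(x)$ is invertible, and $-J(x)^{-1}\one$ is positive. By Lemma~\ref{spread}, we can fix $\varepsilon$ so that $O$ is nonempty. Define $G\colon O\to\R^Q$ by $G(x)_q=\sum_iF_q(x_i)$. Its Jacobian matrix is $J(x)$, and therefore $G(O)$ is open. Let
\[
  W=\Bigl\{y\Bigm|
  \bigl((q-1)y_q-t_q(\varepsilon)\bigr)_{q\in Q}\in G(O)\Bigr\}.
\]

Given $y\in W$ as in the statement, choose $x\in O$ with
\[
  G(x)_q=(q-1)y_q-t_q(\varepsilon)\qquad(q\in Q).
\]
The right-hand side is weakly computable, and its derivative is $-\varepsilon$ because $\partial y_q=0$. By Lemma~\ref{chain}, $x$ is weakly computable and
\[
  \partial x=-\varepsilon J(x)^{-1}\one.
\]
This vector is positive, so every $x_i$ is left-computable by Theorem~\ref{blm}. Hence $m=m[x_1,\dots,x_d;\varepsilon]$ is a universal probability with $Z_1(m)<b$. By \eqref{model}, $S_q(m)=y_q$ for all $q\in Q$.
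\end{IEEEproof}

\medskip

The following theorem is our main result. In contrast to \cite[Theorem 12]{T08}, its first part makes no assumption on the values of $m$.

\begin{theorem}\label{eight}
\mbox{}
\begin{enumerate}
\item[(i)] For every universal probability $m$, there are at most eight computable real numbers $q>1$ such that $S_q(m)$ is not random.
\item[(ii)] Let $Q$ consist of eight computable real numbers in $(1,1.1]$, and let $D_q\in[0,1)$ be computable for each $q\in Q$. Then there is a universal probability $m$ such that $E(m)=Q$ and $S_q(m)$ has degree of randomness $D_q$ for each $q\in Q$. Where $D_q=0$, the number $S_q(m)$ can be taken to be rational.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(i) Suppose that $Q\subset E(m)$ has nine elements. Then $n=5$ and $\min Q^+=1$. The polynomial $-120L_5(a)$ equals
\[
  a^5-25a^4+200a^3-600a^2+600a-120,
\]
and its signs at $0$, $0.27$, $1.42$ are $-$, $+$, $-$. Hence $\ell_{5,1}<0.27$ and $\ell_{5,2}<1.42$. By Lemma~\ref{laguerre},
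\[
  \sigma(Q)>e^{-0.27}+e^{-1.42}>0.76+0.24=1.
\]
Since $Z_1(m)\le1$, this contradicts Theorem~\ref{sets} (i).

(ii) Here $n=4$. The signs of
\[
  24L_4(a)=a^4-16a^3+72a^2-96a+24
\]
at $0.32$, $1.7$, $4.4$, $9$ are $+$, $-$, $+$, $-$, and the polynomial is positive for large $a$. Hence its four zeros exceed these four numbers, respectively. Since $\max Q\le1.1$, Lemma~\ref{laguerre} gives
\[
\begin{split}
  \sigma(Q)&<e^{-0.29}+e^{-1.5}+e^{-4}+e^{-8}\\
  &<0.749+0.224+0.019+0.001<1.
\end{split}
\]

Take $W$ from Theorem~\ref{sets} (ii) with $b=1$. Put $\gamma_q=\theta(1/D_q)$ if $D_q>0$, and $\gamma_q=0$ otherwise. Since $W$ is open and nonempty, it contains a vector $y$ such that each $y_q-\gamma_q$ is a dyadic rational. Adding a dyadic rational changes only finitely many binary digits. Thus $y_q$ is left-computable and has degree of randomness $D_q<1$. We obtain a universal probability $m$ with $S_q(m)=y_q$ for all $q\in Q$. Then $Q\subset E(m)$, and equality follows from (i).
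\end{IEEEproof}

\medskip

The computability of $q$ cannot be omitted from Theorem~\ref{eight} (i). Indeed, $S_q(m)$ is a positive continuous function of $q>1$ which tends to $0$ as $q\to\infty$, so it takes infinitely many rational values.

Any two computable orders greater than $1$ can be exceptional together, since they have a single Gaussian node. This already fails for the three smallest integer orders.

\begin{corollary}
For every universal probability $m$, at least one of $S_2(m)$, $S_3(m)$, and $S_4(m)$ is random.
\end{corollary}

\begin{IEEEproof}
For $Q=\{2,3,4\}$, the space $V$ consists of the polynomials of degree at most $3$. The Gaussian nodes are therefore the Gauss--Legendre nodes $(3\pm\sqrt3)/6$. Hence $\sigma(Q)=1$, and Theorem~\ref{sets} (i) applies.
\end{IEEEproof}

\section{The range of the Tsallis entropy}

In this section we fix the order and let $m$ vary. Theorem~\ref{range} below replaces the sufficient condition of \cite[Theorem 13]{T08} by a necessary and sufficient one.

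\begin{theorem}\label{range}
Let $q>1$ be computable, and let $y\in\R$. There is a universal probability $m$ with $S_q(m)=y$ if and only if at least one of the following holds:
\begin{enumerate}
\item[(a)] $y$ is weakly computable and
\[
  0<y<\frac{1-q^{q/(1-q)}}{q-1};
\]
\item[(b)] $y$ is left-computable and random, and $0<y<1/(q-1)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Put $\xi=q^{1/(1-q)}$ and $z=(q-1)y$. Note that $F_q'>0$ on $(0,\xi)$ and $F_q'<0$ on $(\xi,1)$.

Suppose that $y=S_q(m)$. Then $z=Z_1(m)-Z_q(m)$ is weakly computable and lies in $(0,1)$. If $\partial y>0$, then (b) holds by Theorem~\ref{blm}. Otherwise, by \eqref{dS} and $\sum_sw(s)<1$, there is $s$ with $qm(s)^{q-1}>1$, that is, $m(s)>\xi$. Then $z<1-\xi^q$, and (a) holds.

Conversely, assume (a). The number $v=(1-z)^{1/q}$ lies in $(\xi,1)$, and $F_q(v)=v-1+z<z$. Hence every $x^*$ slightly less than $v$ satisfies $x^*>\xi$ and $F_q(x^*)<z<1-(x^*)^q$. We choose such an $x^*$ for which $u=z-F_q(x^*)$ is rational. Then $0<u<1-x^*$.

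Fix an integer $N>2\abs{\partial z}$. For each integer $M\ge2$, choose $b_M\in(0,1/M)$ with $b_M-N\theta\in\Q$. Thus $b_M$ is left-computable and $\partial b_M=N$. Put
\[
  C_M=MF_q(u/M)+F_q(b_M)+t_q(1/M).
\]
As $M\to\infty$, we have $C_M\to u$ and $F_q'(b_M)\to1$. Hence, for large $M$, the equation $F_q(x)=z-C_M$ has a solution $x\in(\xi,1)$, and this solution tends to $x^*$. Fix $M$ so large that $x+u+2/M<1$ and $F_q'(b_M)>1/2$. By Lemma~\ref{chain}, $x$ is weakly computable and
\[
  F_q'(x)\,\partial x=\partial z-NF_q'(b_M)-1/M<0.
\]
Since $F_q'(x)<0$, we have $\partial x>0$, so $x$ is left-computable. Therefore
\[
  m=m[x,b_M,u/M,\dots,u/M;1/M],
\]
with $M$ copies of $u/M$, is a universal probability. By \eqref{model}, $S_q(m)=y$.

Finally, assume (b), so that $0<z<1$ and $\partial z>0$. Choose a rational $u\in(z,1)$, an integer $M\ge1$ with $u/M<\xi$ and $MF_q(u/M)>z$, and a rational $\varepsilon$ with
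\[
  0<\varepsilon<\min\{z,\,1-u,\,\partial z\}.
\]
Since $0<z-t_q(\varepsilon)<z$, there is $x\in(0,u/M)$ with $MF_q(x)=z-t_q(\varepsilon)$. By Lemma~\ref{chain}, $x$ is weakly computable and $MF_q'(x)\,\partial x=\partial z-\varepsilon>0$. Since $F_q'(x)>0$, the number $x$ is left-computable. Thus $m[x,\dots,x;\varepsilon]$, with $M$ copies of $x$, is a universal probability, and its Tsallis entropy is $y$ by \eqref{model}.
\end{IEEEproof}

\medskip

For $q=2$, the values obtained in \cite[Theorem 13]{T08} are the right-computable numbers in $(0,1/4]$. By Theorem~\ref{range}, the full range consists of all weakly computable numbers in $(0,3/4)$ and all left-computable random numbers in $(3/4,1)$.

\section{The R\'enyi entropy of a universal probability}

Following R\'enyi's definition for incomplete distributions \cite{R61}, we define the \textit{R\'enyi entropy} of order $q>1$ of a universal probability $m$ by
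\[
  R_q(m)=\frac1{1-q}\ln\frac{Z_q(m)}{Z_1(m)}.
\]
Theorem~\ref{renyi} below shows that the finiteness in Theorem~\ref{eight} carries over to this entropy, while the uniform bound does not.

\begin{theorem}\label{renyi}
\mbox{}
\begin{enumerate}
\item[(i)] For every universal probability $m$, the number $R_q(m)$ is random for all but finitely many computable $q>1$.
\item[(ii)] For every nonempty finite set $Q$ of computable real numbers greater than $1$, there is a universal probability $m$ such that $R_q(m)$ is computable for all $q\in Q$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(i) Write $Z_q$ for $Z_q(m)$, and put
\[
  g(q)=\sum_s\bigl(m(s)-qZ_1w(s)\bigr)m(s)^{q-1}.
\]
By Lemma~\ref{chain} and Theorem~\ref{power}, for computable $q>1$,
\[
  (q-1)\,\partial R_q(m)
  =\frac{\partial Z_1}{Z_1}-\frac{\partial Z_q}{Z_q}
  =\frac{\partial Z_1}{Z_1Z_q}\,g(q).
\]
So it suffices to show that $g$ has finitely many zeros in $(1,\infty)$.

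The series converges locally uniformly on the half-plane $\operatorname{Re}q\ge1$. Hence $g$ is continuous on $[1,\infty)$ and analytic on $(1,\infty)$. We have $g(1)=Z_1(1-\sum_sw(s))>0$. Let $\mu=\max_sm(s)$, and let $A$ be the finite set where this maximum is attained. The other values of $m$ are bounded away from $\mu$, so that
\[
  \frac{g(q)}{\mu^{q-1}}=\mu\,\#A-qZ_1\sum_{s\in A}w(s)+o(1)
\]
as $q\to\infty$. This tends either to a positive number or to $-\infty$. Thus the zeros of $g$ in $(1,\infty)$ lie in a compact subinterval, and they are finite in number by analyticity.

(ii) Let $d=\#Q$. For $x\in(0,1)^d$ and $\rho\in\R^Q$, put $J_\rho(x)=(\rho_q-qx_i^{q-1})_{q,i}$. Let $\mathcal O$ be the open set of pairs $(x,\rho)$ such that $J_\rho(x)$ is invertible and $-J_\rho(x)^{-1}\rho$ is positive. By Lemma~\ref{spread}, it contains a pair $(x^*,\one)$. For an integer $M\ge1$, define $H\colon(0,1)^d\to\R^Q$ by
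\[
  H(x)_q=\frac{M+\sum_ix_i^q+\theta(q)}{M+\sum_ix_i+\theta}.
\]
Since $H(x^*)\to\one$ as $M\to\infty$, we can fix $M$ with $(x^*,H(x^*))\in\mathcal O$. The Jacobian matrix
\[
  H'(x)=-\frac{J_{H(x)}(x)}{M+\sum_ix_i+\theta}
\]
is then invertible at $x^*$. Hence there is $x$ near $x^*$ such that $\rho=H(x)$ is rational and $(x,\rho)\in\mathcal O$. For each $q\in Q$,
\[
  \sum_i(\rho_qx_i-x_i^q)=M(1-\rho_q)+\theta(q)-\rho_q\theta.
\]
Apply Lemma~\ref{chain} to the map given by the left-hand sides, with $\rho$ fixed. It shows that $x$ is weakly computable and $J_\rho(x)\,\partial x=-\rho$. Thus $\partial x$ is positive, and each $x_i$ is left-computable.

Put $c=1/(M+d+1)$ and
\[
  m=m[c,\dots,c,cx_1,\dots,cx_d;c],
\]
where the list begins with $M$ copies of $c$. This is a universal probability, and $Z_q(m)/Z_1(m)=c^{q-1}\rho_q$ for all $q\in Q$. Hence $R_q(m)$ is computable for all $q\in Q$.
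\end{IEEEproof}

\section{Conclusion}

We have shown that the Tsallis entropy of a universal probability is random at all but at most eight computable orders greater than $1$, and that this bound is optimal. We have also determined which sets of such orders can be exceptional together, and the range of the entropy at each such order. Theorem~\ref{sets} describes only a part of the joint range of the Tsallis entropies at several orders, and its complete determination remains open.

\begin{thebibliography}{99}

\bibitem{AWZ00}
K.~Ambos-Spies, K.~Weihrauch, and X.~Zheng, ``Weakly computable real numbers,'' \textit{J. Complexity}, vol.~16, pp.~676--690, 2000.

\bibitem{BL17}
G.~Barmpalias and A.~Lewis-Pye, ``Differences of halting probabilities,'' \textit{J. Comput. System Sci.}, vol.~89, pp.~349--360, 2017.

\bibitem{BEZ94}
P.~Borwein, T.~Erd\'elyi, and J.~Zhang, ``M\"untz systems and orthogonal M\"untz--Legendre polynomials,'' \textit{Trans. Amer. Math. Soc.}, vol.~342, pp.~523--542, 1994.

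\bibitem{C75}
G.~J. Chaitin, ``A theory of program size formally identical to information theory,'' \textit{J. Assoc. Comput. Mach.}, vol.~22, pp.~329--340, 1975.

\bibitem{DH10}
R.~G. Downey and D.~R. Hirschfeldt, \textit{Algorithmic Randomness and Complexity}. Springer, 2010.

\bibitem{HC57}
Harish-Chandra, ``Differential operators on a semisimple Lie algebra,'' \textit{Amer. J. Math.}, vol.~79, pp.~87--120, 1957.

\bibitem{H17}
D.~Huybrechs, ``On the computation of Gaussian quadrature rules for Chebyshev sets of linearly independent functions,'' arXiv:1710.11244.

\bibitem{IZ80}
C.~Itzykson and J.-B. Zuber, ``The planar approximation. II,'' \textit{J. Math. Phys.}, vol.~21, pp.~411--421, 1980.

\bibitem{KS66}
S.~Karlin and W.~J. Studden, \textit{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

\bibitem{M17}
J.~S. Miller, ``On work of Barmpalias and Lewis-Pye: A derivation on the d.c.e.\ reals,'' in \textit{Computability and Complexity}, Lecture Notes in Computer Science, vol.~10010, pp.~644--659, Springer, 2017.

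\bibitem{R61}
A.~R\'enyi, ``On measures of entropy and information,'' in \textit{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, vol.~1, pp.~547--561, 1961.

\bibitem{Sz75}
G.~Szeg\H{o}, \textit{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.

\bibitem{T02}
K.~Tadaki, ``A generalization of Chaitin's halting probability $\Omega$ and halting self-similar sets,'' \textit{Hokkaido Math. J.}, vol.~31, pp.~219--253, 2002.

\bibitem{T08}
K.~Tadaki, ``The Tsallis entropy and the Shannon entropy of a universal probability,'' arXiv:0805.0154, 2008.

\bibitem{T08b}
K.~Tadaki, ``Equivalent characterizations of partial randomness for a recursively enumerable real,'' arXiv:0805.2691, 2008.

\bibitem{TSMA}
A.~Teixeira, A.~Souto, A.~Matos, and L.~Antunes, ``Entropy measures vs.\ algorithmic information,'' arXiv:0901.2903, 2009.

\bibitem{Ts88}
C.~Tsallis, ``Possible generalization of Boltzmann--Gibbs statistics,'' \textit{J. Stat. Phys.}, vol.~52, pp.~479--487, 1988.

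\end{thebibliography}

\end{document}
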